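# Stability of the Implicit Euler Scheme with a Finite Number of Red–Black Overrelaxation Sweeps per Time Step

Claude

*Autonomous unpublished manuscript*

We study the implicit Euler scheme for linear convection–diffusion problems when each linear system is treated by only $k$ sweeps of red–black successive overrelaxation, started from the preceding time level. For a purely imaginary Jacobi spectrum, every convergent relaxation factor gives a spectrally stable scheme for every fixed $k$. Changing $k$ from step to step can destroy stability; for inviscid skew-symmetric problems we find the exact condition that excludes this. For complex spectra in the ellipse associated with centered differences, we prove stability for every fixed $k$ when the relaxation factor is below an absolute fraction of the convergence limit for that ellipse.

## 1. INTRODUCTION

An implicit difference scheme requires a large linear system to be solved at each time step. When convection is present, the Jacobi matrix of this system may have complex eigenvalues. Young [12] and Rigal [9] determined the factors $\omega$ for which successive overrelaxation (SOR) then converges, and the best of them. But the iteration is always stopped after finitely many sweeps, so the scheme actually run is an explicit one. We ask whether a convergent $\omega$ makes that scheme stable.

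As in [9], the model is the vorticity equation with a prescribed velocity $(u_1,u_2)$, here independent of time:

$$\frac{\partial\zeta}{\partial t}=\frac1{R_e}\Delta\zeta-u_1\frac{\partial\zeta}{\partial x}-u_2\frac{\partial\zeta}{\partial y}.$$

Put $a_0=\Delta t/(R_e\Delta x^2)$ and $b_0=\Delta t/(2\Delta x)$. With centered differences and homogeneous boundary data, the implicit Euler scheme, divided by its diagonal, is

$$A\zeta^{n+1}=\varepsilon\zeta^n,\qquad A=I-B,\qquad \varepsilon=\frac1{1+4a_0}\in\,]0,1].\tag{1}$$

The inviscid case is $\varepsilon=1$. Throughout, the points are in red–black order, so that

$$B=L+U,\qquad L=\begin{pmatrix}0&0\\ *&0\end{pmatrix},\qquad U=\begin{pmatrix}0&*\\0&0\end{pmatrix}.$$

Our theorems apply to any system (1) with this block structure. For $0<\omega<2$ we write

$$a=1-\varepsilon,\qquad K=aI-B,\qquad q=1-\omega,\qquad \sigma=2/\omega-1.$$

The SOR matrix is $\mathscr L=(I-\omega L)^{-1}(qI+\omega U)$. Its eigenvalues satisfy

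$$(\lambda-q)^2=\omega^2\mu^2\lambda,\tag{2}$$

where $\mu$ is an eigenvalue of $B$. Let $E(a,b)$ be the closed elliptical region with center $0$, real semi-axis $a$ and imaginary semi-axis $b$. SOR converges if and only if the spectrum of $B$ is interior to $E(1,\sigma)$ [9, 12].

Performing $k$ sweeps from the initial guess $\zeta^n$ replaces (1) by

$$\zeta^{n+1}=G_k\zeta^n,\qquad G_k=\mathscr L^k+\varepsilon(I-\mathscr L^k)A^{-1}.\tag{3}$$

The symmetric case is classical. If $K$ is symmetric and positive semidefinite, no relaxation increases $w^TKw+\varepsilon|w-\zeta^n|^2$, so no time step increases $\zeta^TK\zeta$. Incomplete iterations for parabolic problems are analyzed in [3, 5], assuming a sufficient error reduction at each step. Scheme (3) is also a two-stage iterative method. Convergent inner and outer iterations give a convergent two-stage method for large $k$ [8], and for every $k$ under $H$-matrix hypotheses [6], which exclude dominant centered convection. One sweep gives a scheme of odd–even hopscotch type; see [7] for the stability of such schemes.

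With convection, truncation is known to be dangerous. Teukolsky [11] showed that the iterated Crank–Nicolson scheme is unstable for infinitely many iteration counts although the iteration converges. For minimal residual iterations, stability is controlled during the computation in [2]. Truncation also affects conservation and consistency [1]; we consider stability only.

We prove three results.

—For an imaginary spectrum, convergence of SOR implies $\rho(G_k)\le1$ for every $k$ (Theorem 1).

—For inviscid skew-symmetric problems with $\rho(B)\le b$, an explicit inequality decides whether all sequences of sweep counts are stable (Theorem 2). The Gauss–Seidel method never satisfies it, and the optimal $\omega$ satisfies it only up to $b\approx3.71$.

—For a spectrum in $E(a,b)$, every fixed $k$ is stable if $\omega\le c_0/(1+b)$, with $c_0$ an absolute constant (Theorem 3). This is sharp up to the value of $c_0$, which we do not determine.

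**Reduction to one eigenvalue.** Call *model* the case of order two in which both starred blocks equal $\mu$. If a polynomial $f(L,U)$ has entries $f_{ij}(\mu)$ in the model, then in general

$$f(L,U)=\sum_{i,j=1}^2\Pi_if_{ij}(B)\Pi_j,\tag{4}$$

where $\Pi_1,\Pi_2$ project on the two colors. Indeed, (4) holds for $I,L,U$, and it is preserved by sums and products because $f_{ij}$ has the parity of $i-j$.

The matrix $G_k=\mathscr L^k+\varepsilon\omega\sum_{j<k}\mathscr L^j(I+\omega L)$ is such a polynomial, and it commutes with $B^2$. By (4) it satisfies the Cayley–Hamilton identity of the model matrix $G_k(\mu)$, with $B^2$ in place of $\mu^2$. Applying this identity to a common eigenvector shows that each eigenvalue of $G_k$ is an eigenvalue of some $G_k(\mu)$, with $\mu$ in the spectrum of $B$. Conversely, if $\mu\ne0$, the red and black parts of an eigenvector of $B$ span an invariant copy of the model.

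## 2. STABILITY FOR THE IMAGINARY-EIGENVALUE PROBLEM

**THEOREM 1.** *Let $0<\varepsilon\le1$, and let $B$ have purely imaginary spectrum and spectral radius $b$. Let $\omega_{\max}=2/(1+b)$ be the convergence limit of SOR.*

(a) *If $\omega<\omega_{\max}$, then $\rho(G_k)\le1$ for every $k\ge1$, with strict inequality when $\varepsilon<1$.*

(b) *If $\omega>\omega_{\max}$, then $\rho(G_k)>1$ for every even $k$.*

*Proof.* In the model, let $\lambda_1,\lambda_2$ be the roots of (2), so that $\lambda_1\lambda_2=q^2$. Put

$$\Lambda_i=\lambda_i^k,\qquad W_k=(1-q^2)\sum_{j=0}^{k-1}\lambda_1^j\lambda_2^{k-1-j}.$$

Since $\operatorname{tr}B=0$ and $\operatorname{tr}(\mathscr LB)=(1-q^2)\mu^2$, the Cayley–Hamilton theorem gives $\operatorname{tr}(\mathscr L^kB)=\mu^2W_k$. We expand the determinant of $(gI-G_k)A=gA-\varepsilon I-\mathscr L^kK$ and set $\mu=i\eta$, $\eta\ge0$. The result is

$$p(g)=(g-\varepsilon-a\Lambda_1)(g-\varepsilon-a\Lambda_2)+\eta^2\big[(g-\Lambda_1)(g-\Lambda_2)+\varepsilon W_k(1-g)\big].\tag{5}$$

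This real quadratic has its roots in the closed unit disk if $p(1)\ge0$, $p(-1)\ge0$ and $p(0)\le1+\eta^2$. They lie in the open disk if all three inequalities are strict. First,

$$p(1)=(a^2+\eta^2)(1-\Lambda_1)(1-\Lambda_2).\tag{6}$$

(a) Here $|\lambda_i|<1$, so $p(1)>0$, except that $p(1)=0$ when $a=\eta=0$.

In $W_k$, pair the terms $j$ and $k-1-j$ and use $|\lambda_1|^n+|\lambda_2|^n\le1+q^{2n}$. This gives

$$|W_k|\le1-q^{2k}.\tag{7}$$

Hence

$$p(0)=(\varepsilon+a\Lambda_1)(\varepsilon+a\Lambda_2)+\eta^2(q^{2k}+\varepsilon W_k)\le1+\eta^2,$$

strictly if $\varepsilon<1$.

Finally, with $S=(1+\Lambda_1)(1+\Lambda_2)>0$,

$$p(-1)=(1+\varepsilon+a\Lambda_1)(1+\varepsilon+a\Lambda_2)+\eta^2(S+2\varepsilon W_k).$$

The first product is positive. To obtain $p(-1)>0$ it therefore suffices to prove

$$S+2W_k\ge0.\tag{8}$$

If $k=2m$, put $h=\lambda_1^m+\lambda_2^m$, which is real. Then $S=(1-q^{2m})^2+h^2$ and $W_k=hW_m$, so (8) follows from (7).

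If $k$ is odd and the $\lambda_i$ are real, then $W_k\ge0$.

If $k$ is odd and they are not real, the relation $\lambda_1+\lambda_2=2q-\omega^2\eta^2$ forces $q>0$. Write $\lambda_{1,2}=qe^{\pm2i\varphi}$ with $0<\varphi<\pi/2$. Then

$$W_k=(1-q^2)q^{k-1}\frac{\sin2k\varphi}{\sin2\varphi},$$

$$S=(1-q^k)^2+4q^k\cos^2k\varphi\ge4(1-q^k)q^{k/2}|\cos k\varphi|.$$

Suppose $W_k<0$. Then $k\ge3$ and $\pi/k<2\varphi<\pi-\pi/k$, so $\sin2\varphi\ge2/k$ and

$$2|W_k|\le2k(1-q^2)q^{k-1}|\cos k\varphi|.$$

With $q=e^{-x}$, (8) now follows from $k\sinh x\le2\sinh(kx/2)$.

(b) For $\eta=b>\sigma$ we have $(1+\lambda_1)(1+\lambda_2)=\omega^2(\sigma^2-\eta^2)<0$. Thus $\lambda_1<-1<\lambda_2\le0$. For even $k$, (6) is negative, and $p$ has a root greater than $1$. ∎

## 3. STABILITY FOR A VARIABLE NUMBER OF SWEEPS

### 3.1. Representation of $k$ Sweeps as an Average

We work in the model, with any $\varepsilon$ and any complex $\mu$ for which SOR converges. Put $N=\sigma I+U-L$. In the orthonormal basis $(1,\pm1)/\sqrt2$,

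$$A=\operatorname{diag}(A_+,A_-),\qquad K=\operatorname{diag}(K_+,K_-),\qquad N=\begin{pmatrix}\sigma&-\mu\\ \mu&\sigma\end{pmatrix},$$

where $A_\pm=1\mp\mu$ and $K_\pm=a\mp\mu$. With $T=N^{-1}A$ we have $\mathscr L=(I+T)^{-1}(I-T)$, and (3) becomes

$$G_k=(M_k+K)^{-1}(M_k-K),\qquad M_k=\varepsilon I+A(I+\mathscr L^k)(I-\mathscr L^k)^{-1}.\tag{9}$$

Let $\langle\cdot\rangle$ denote the mean over $\vartheta=j\pi/k$, $0\le j<k$, and write $c=\cos\vartheta$, $s=\sin\vartheta$. In the partial fraction expansion

$$\frac{1+\lambda^k}{1-\lambda^k}=\Big\langle\frac{1+e^{2i\vartheta}\lambda}{1-e^{2i\vartheta}\lambda}\Big\rangle,$$

combine the terms $\vartheta$ and $\pi-\vartheta$. We obtain

$$M_k=\varepsilon I+\langle N^\vartheta\rangle,\qquad N^\vartheta=AT(c^2T^2+s^2I)^{-1}.\tag{10}$$

In particular $M_1=\varepsilon I+N$.

Put $X=\sigma^2+\mu^2$. The Cayley–Hamilton identity $XT^2-2\sigma T+(1-\mu^2)I=0$ gives $N^\vartheta=\alpha^\vartheta N+\beta^\vartheta A$, where

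$$\begin{aligned}
\alpha^\vartheta&=(1-\mu^2)\Omega/Q,&\qquad \beta^\vartheta&=2\sigma s^2X/Q,\\
\Omega&=c^2(1-\mu^2)-s^2X,& Q&=\Omega^2+4\sigma^2c^2s^2.
\end{aligned}\tag{11}$$

We write $\alpha=\langle\alpha^\vartheta\rangle$ and $\beta=\langle\beta^\vartheta\rangle$.

Let $H$ be Hermitian positive definite, and put $\|w\|_H^2=w^*Hw$ and $P=K^*H$. If $\zeta'=G_k\zeta$ and $d=\zeta'-\zeta$, then $M_kd=-K(\zeta'+\zeta)$. Hence

$$\|K\zeta\|_H^2-\|K\zeta'\|_H^2=\operatorname{Re}d^*PM_kd.\tag{12}$$

When $K$ is invertible, the map $\zeta\mapsto d$ is bijective.

### 3.2. The Inviscid Problem

Suppose now that step $n$ uses $k_n\ge1$ sweeps, chosen by any rule.

**THEOREM 2.** *Let $\varepsilon=1$, $b>0$ and $\omega<2/(1+b)$. Consider the condition*

$$(2-\omega)\sqrt{1-\frac{\omega^2b^2}4}\ \ge\ \max\Big\{1,\ \frac{(1-\omega)^2}{(2-\omega)^2-\omega^2b^2}-1\Big\}.\tag{13}$$

(a) *If (13) holds, then for every real skew-symmetric $B$ with $\rho(B)\le b$ and every sequence $(k_n)$,*

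$$|\zeta^n|^2\le\frac{2+\omega b}{2-\omega b}\,|\zeta^0|^2.$$

(b) *If (13) fails, there are an integer $m$, a number $k\in\{2,3\}$ and an open interval $J\subset\,]0,b[$ such that $\rho(G_1^mG_k)>1$ whenever $B$ has an eigenvalue in $iJ$.*

*Proof.* Put $V(\zeta)=|\zeta|^2+(\omega/2)\zeta^T(U-L)\zeta$. For skew-symmetric $B$ this form lies between $(1\mp\omega b/2)|\zeta|^2$. We determine when no $G_k$ increases it.

The singular value decomposition of the nonzero block of $U$ splits the problem orthogonally. On the blocks of order one, $G_k=1$. The real blocks of order two are unitarily equivalent to models with $\mu=i\eta$, $0<\eta\le b$.

In such a model $X=\sigma^2-\eta^2>0$, and $M_1$ is Hermitian positive definite and represents $(2/\omega)V$. Take for $H$ the adjugate of $M_1$, so that $K^*HK=\eta^2M_1$. Put $\tau=\sigma+1$ and $\gamma=1+\beta-\alpha$. Then $M_k=\alpha M_1+\gamma I+\beta K$, and the Hermitian part of $PM_k$ is

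$$\eta^2\begin{pmatrix}\beta\tau&-\gamma-i\beta\eta\\-\gamma+i\beta\eta&\beta\tau\end{pmatrix}.$$

For $k=1$ we have $\beta=\gamma=0$, so $G_1$ preserves $V$. (This is the familiar invariant of the leapfrog method.) For $k\ge2$ we have $\beta>0$, and by (12), $G_k$ never increases $V$ if and only if

$$|\gamma|/\beta\le\sqrt{\tau^2-\eta^2}.\tag{14}$$

With $y=c^2$, formulas (11) give

$$Q(y)=(\sigma^2-1)^2y^2+\big(4\sigma^2-2X(1+\sigma^2)\big)y+X^2,$$

$$1+\beta^\vartheta-\alpha^\vartheta=\tau^2(1-y)\big(X-(\sigma-1)^2y\big)/Q(y).$$

Therefore

$$\frac\gamma\beta=\frac{\tau^2}{2\sigma}\Big(1-\frac{(\sigma-1)^2}X\,\bar y_k\Big),\tag{15}$$

where $\bar y_k$ is the mean of the nodes $y=\cos^2(j\pi/k)$ with weights $(1-y)/Q(y)$. In particular $\bar y_2=0$ and $\bar y_3=1/4$.

We claim that, for $k\ge3$ and $\sigma\ne1$,

$$\bar y_k\le y_*:=\max\{1/4,\ 2X/(\sigma-1)^2\}.$$

The function $Q$ is convex, and substitution shows that $Q(y_*)\ge Q(0)$. So $Q(y)\le Q(y_*)$ for $0\le y\le y_*$, and $Q(y)\ge Q(y_*)$ for $y\ge y_*$. For $k\ge3$ we also have $\langle s^2\rangle=1/2$ and $\langle c^2s^2\rangle=1/8$. Hence

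$$\Big\langle\frac{(y_*-y)(1-y)}{Q(y)}\Big\rangle\ge\frac{\langle(y_*-y)(1-y)\rangle}{Q(y_*)}=\frac{y_*/2-1/8}{Q(y_*)}\ge0,$$

which proves the claim.

Thus the largest modulus of (15) is attained at $k=2$ or $k=3$, as it trivially is when $\sigma=1$. Inequality (14) holds for all $k\ge2$ exactly when

$$\frac{\tau^2}{2\sigma}\max\Big\{1,\ \frac{(\sigma-1)^2}{4(\sigma^2-\eta^2)}-1\Big\}\le\sqrt{\tau^2-\eta^2}.$$

This becomes more restrictive as $\eta$ grows, and at $\eta=b$ it is (13). Part (a) follows.

If (13) fails, then (14) fails for $k=2$ or $k=3$ and all $\eta$ near $b$. In the real plane normed by $V$, the matrix $G_1$ is a rotation with trace $2-\omega^2\eta^2$. Choose $\eta<b$ near $b$ so that its angle is an irrational multiple of $\pi$, and choose $\zeta$ with $V(G_k\zeta)>V(\zeta)$. Some rotation $\mathcal R$ takes $G_k\zeta$ to $g\zeta$ with $g>1$. The powers of $G_1$ approximate $\mathcal R$, so $\rho(G_1^mG_k)>1$ for some $m$. By continuity this persists on an interval of values of $\eta$. ∎

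The mechanism in (b) is a resonance comparable to the one by which variable time steps destabilize the leapfrog method [10]. Here the time step is constant.

## 4. GENERAL COMPLEX SPECTRUM

Off the axes, convergence alone is not enough. For $a>0$, the matrix $G_1$ is the SOR matrix of $K$ with factor $a\omega$. Hence $\rho(G_1(\mu))\le1$ exactly when $\mu\in E(a,\sigma+\varepsilon)$. For example, with $\varepsilon=\omega=1/2$ and $\mu=0.4+2.5i$, SOR converges and (1) is stable, but $G_1$ is unstable.

We therefore consider ellipses with real semi-axis $a$. Section 5.3 shows that centered differences lead to these ellipses.

**THEOREM 3.** *There is an absolute constant $c_0>0$ such that the following holds for all $0<\varepsilon<1$, $b>0$, $\omega\le c_0/(1+b)$ and $\mu\in E(a,b)$.*

(a) *For every $k$, $\rho(G_k(\mu))<1$, except at $\mu=\pm a$. There $1$ is a simple eigenvalue and the other eigenvalue has modulus less than $1$.*

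(b) *If $|\mu-a|$ and $|\mu+a|$ are both at least $a\varepsilon/2$, all the matrices $G_k(\mu)$ are strict contractions in one common norm.*

Theorem 1(b), applied to $\mu=ib$, shows that $c_0$ cannot exceed $2$.

*Proof.* Put $\theta=(1+b)/\sigma$. For $c_0\le1$ we have $\theta\le c_0$, so we may assume that $\theta$ is small. All constants implied by $O$, $\lesssim$, $\gtrsim$ and $\asymp$ are absolute. We have

$$1/\sigma\le\theta,\qquad |\mu|\le\theta\sigma,\qquad |A_\pm|\le2\theta\sigma.$$

By symmetry let $\mu=\mu_1+i\eta$ with $\mu_1,\eta\ge0$. Put $\delta_\pm=\operatorname{Re}K_\pm$ and $r_\pm=|K_\pm|$. In the ellipse, $\eta^2/b^2\le\delta_+\delta_-/a^2\le2\delta_\pm/a$. Also $\delta_\pm^2\le2\delta_\pm/a$. Hence

$$a\,r_\pm^2\le2\theta^2\sigma^2\delta_\pm.\tag{16}$$

Stages [A]–[C] prove (b), and so treat $r_+\ge a\varepsilon/2$. Stage [D] treats the remaining $\mu$.

**[A] An energy identity.** With $P=K^*H$, write

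$$P_h=\tfrac12(P+P^*),\qquad P[x]=x^*P_hx,\qquad \Phi[x]=\operatorname{Re}x^*PM_1x.$$

Given $d$ and $\vartheta$, define $x$, $v=Tx$ and $w=T^2x$ by $d=c^2w+s^2x$. Then $Nv=Ax$ and $N^\vartheta d=Av=Nw$. From $Kx=Nv-\varepsilon x$ and $HA-A^*H=P^*-P$ we get

$$\operatorname{Re}x^*PAv=\operatorname{Re}v^*PNv+\varepsilon\operatorname{Re}v^*(P^*-P)x.$$

Also $P[d]=c^2P[w]+s^2P[x]-c^2s^2P[x-w]$. Together these give

$$\operatorname{Re}d^*P(\varepsilon I+N^\vartheta)d=c^2\Phi[w]+\varepsilon s^2R,\tag{17}$$

where

$$R=\frac{\Phi[v]}\varepsilon+\operatorname{Re}v^*(P^*-P)x-P[v]+c^2\big(2\operatorname{Re}x^*P_hw-P[w]\big)+s^2P[x].$$

By (10) and (12), it suffices to find one $H$ for which $\Phi$ and $R$ are positive definite for all $\vartheta$.

**[B] Choice of the norm.** Put $p_\pm=\bar K_\pm/r_\pm$ and $e_\pm=\operatorname{Re}p_\pm=\delta_\pm/r_\pm$, so that $0<e_+\le e_-\le1$. Take

$$H=\begin{pmatrix}1/r_+&\kappa\\ \bar\kappa&1/r_-\end{pmatrix},\qquad \kappa=\frac{\mu p_+-\bar\mu\bar p_-}{2(\sigma+\varepsilon)(a+i\eta)}.$$

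We have $|\kappa|\le|\mu|/(\sigma|a+i\eta|)\le1/\sigma$, so $H$ is positive definite. Moreover $P=\operatorname{diag}(p_+,p_-)+O(|\mu|/\sigma)$. The off-diagonal entry of $P_h$ is $(a+i\eta)\kappa$, of modulus at most $|\mu|/\sigma$.

This choice of $\kappa$ makes the Hermitian part of $PM_1$ diagonal, with entries

$$(\sigma+\varepsilon)e_++\operatorname{Re}(\mu\bar K_+\kappa),\qquad(\sigma+\varepsilon)e_--\operatorname{Re}(\mu\bar K_-\bar\kappa).$$

The two real parts are $O(ar_\pm/\sigma)$. For $\eta\le2a$ this follows from $|\mu|\le3a$. For $\eta>2a$, the numbers $\mu$, $K_\pm$, $\kappa$ equal $i\eta$, $\mp i\eta$, $i/(\sigma+\varepsilon)$ up to factors $1+O(a/\eta)$, and these leading values make both products imaginary. By (16), therefore,

$$\Phi[v]=(1+O(\theta))\,\sigma\,(e_+|v_+|^2+e_-|v_-|^2).\tag{18}$$

**[C] Positivity of $R$.** Define

$$D_\pm=\frac{e_\pm|A_\pm|^2}{|A_+|}+\frac{2\eta^2}{r_\pm},\qquad \mathcal D=\frac{D_+|x_+|^2+D_-|x_-|^2}\sigma.$$

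Since $|A_-|\ge|A_+|$ and $|A_\pm|\ge r_\pm$, we have $D_\pm\ge r_\pm+\eta^2/r_\pm$. Also $r_+/|A_+|\ge r_+/(\varepsilon+r_+)\ge a/3$, and $D_+=e_+|A_+|+2(1-e_+^2)r_+$. Thus

$$D_+\ge2\eta,\qquad D_+\ge\tfrac23a|A_+|,\qquad D_-\ge|\mu|.\tag{19}$$

Using $a|A_-|^2\ge a(1+\mu_1)^2\ge\delta_-^2$, we deduce

$$r_-D_+D_-\ge\tfrac23\delta_-^3+4\eta^3.$$

On the other hand, the arithmetic–geometric mean inequality gives

$$r_-|\mu|^2\le(\delta_-+\eta)(\tfrac14\delta_-^2+\eta^2)\le\tfrac12\delta_-^3+3\eta^3.$$

Consequently

$$|\mu|^2\le\tfrac34D_+D_-.\tag{20}$$

By (19) and $|\mu|\le a+\eta$, we have $|\mu A_\pm|=O(\theta\sigma D_\pm)$. Using (20) for the cross term, we obtain

$$\Delta:=|\mu|\,|Ax|\,|x|/\sigma^2=O(\theta\mathcal D).$$

Next, $v_\pm=(\sigma A_\pm x_\pm\pm\mu A_\mp x_\mp)/X$, so that

$$v=Ax/\sigma+O(|\mu||Ax|/\sigma^2),\qquad w=A^2x/\sigma^2+O(\theta|\mu||Ax|/\sigma^2).$$

We now estimate the terms of $R$ in order.

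—C1. We have $1/\varepsilon\ge1/|A_+|$ and

$$|Xv_\pm|^2\ge(1-\theta)\sigma^2|A_\pm x_\pm|^2-\theta^{-1}|\mu A_\mp x_\mp|^2.$$

Insert these in (18). The negative terms contribute

$$O\Big(\frac{|\mu|^2}{\theta\sigma^3|A_+|}\big(e_+|A_-x_-|^2+e_-|A_+x_+|^2\big)\Big).$$

This is $O(\theta\mathcal D)$, because $e_+\le e_-\le1$, $|\mu|\le\theta\sigma$ and $|\mu A_+|=O(\theta\sigma D_+)$. Hence

$$\frac{\Phi[v]}\varepsilon\ge\sum_\pm\frac{e_\pm|A_\pm x_\pm|^2}{\sigma|A_+|}-O(\theta\mathcal D).$$

—C2. The second term equals $\sum_\pm2\eta^2|x_\pm|^2/(\sigma r_\pm)+O(\Delta)$.

—C3. Each of $P[v]$, $x^*P_hw$ and $P[w]$ is $O\big(\sum_\pm e_\pm|A_\pm x_\pm|^2/\sigma^2\big)+O(\Delta)$, hence $O(\theta\mathcal D)$.

—C4. By (20), $s^2P[x]\ge-2|\mu x_+x_-|/\sigma\ge-(\sqrt3/2)\mathcal D$.

The main terms in C1 and C2 add up to $\mathcal D$. Thus $R\ge(1-\sqrt3/2-O(\theta))\mathcal D$, and (b) is proved.

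**[D] The neighborhood of $\mu=a$.** At $\mu=a$, each relaxation forms a convex combination, with weights $q$, $\omega a$ and $\omega\varepsilon$. In the red–black basis, $G_k(a)$ is therefore a stochastic matrix with positive entries. This proves the assertion about $\mu=\pm a$.

Let $0<r_+\le a\varepsilon/2$. Then $|A_+|\asymp\varepsilon$, $|A_-|\asymp1$ and $|\mu|\asymp r_-\asymp a$, and

$$|\arg A_+|\le30^\circ,\qquad|\arg A_-|\le8^\circ,\qquad|\arg K_-|\le15^\circ.$$

Put $Z_\pm=c^2A_\mp^2+s^2X$. By (11), the diagonal entries of $N^\vartheta$ are $n_\pm=\sigma A_\pm^2Z_\pm/Q$, and $Q=Z_+Z_--4\mu^2c^2s^2$. Thus

$$\frac\sigma{n_\pm}=c^2+\frac{s^2F_\pm}{A_\pm^2},\qquad F_\pm=X-\frac{4\mu^2c^2}{Z_\pm}.\tag{21}$$

The bounds on the arguments give $|Z_+|\asymp1+\sigma^2s^2$ and $|Z_-|\gtrsim\sigma^2s^2$. Also $\operatorname{Im}Z_+=O(\eta)$. It follows that

$$F_+=\sigma^2+O(1),\qquad\operatorname{Im}F_+=O(\eta),\qquad s^2F_-=s^2X+O(\sigma^{-2}).$$

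For small $\theta$, (21) now yields $|\arg n_+|\le61^\circ$, $|\arg n_-|\le17^\circ$ and

$$|n_+|\asymp\frac\sigma{1+\sigma^2s^2/\varepsilon^2},\qquad|n_-|\asymp\frac\sigma{1+\sigma^2s^2}.$$

The diagonal entries $m_\pm=\varepsilon+\langle n_\pm\rangle$ of $M_k$ therefore satisfy $|m_\pm|\asymp\varepsilon+\langle|n_\pm|\rangle$. In particular $|m_+|\lesssim|m_-|$.

The off-diagonal entries of $M_k$ are $\mp\alpha\mu$. Since $|\Omega|\lesssim\varepsilon+\sigma^2s^2$,

$$\sigma|\alpha^\vartheta|=\Big|\frac{n_+A_-\Omega}{A_+Z_+}\Big|\lesssim|n_+|+\frac{\varepsilon\sigma}{1+\sigma^2s^2}.$$

Comparison with an integral gives $\langle\sigma/(1+\sigma^2s^2)\rangle\le\sigma/k+1$. Also $\sigma/k\le\langle|n_+|\rangle$, because $n_+=\sigma$ at $\vartheta=0$. Hence

$$\sigma|\alpha|\lesssim|m_+|.\tag{22}$$

Next,

$$\operatorname{Re}\frac{K_+}{A_+^2}=\frac{\varepsilon^2\delta_++(2\varepsilon+\delta_+)r_+^2}{|A_+|^4}\gtrsim\frac{\delta_+}{\varepsilon^2}+\frac{r_+^2}{\varepsilon^3}.$$

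The contribution of $\operatorname{Im}F_+$ to $\operatorname{Re}(K_+F_+/A_+^2)$ is only $O(r_+^2/\varepsilon^2)$, so this real part is $\gtrsim\sigma^2\delta_+/\varepsilon^2$. By (21), $\operatorname{Re}(\bar K_+n_+)\gtrsim\delta_+|n_+|$.

Put $t_\pm=m_\pm/K_\pm$. Averaging over $\vartheta$ and using (16), we find

$$\operatorname{Re}t_+\gtrsim\frac{\delta_+|m_+|}{r_+^2}\gtrsim\frac{a|m_+|}{\theta^2\sigma^2},\qquad|\arg t_-|\le32^\circ.\tag{23}$$

Suppose that $G_k(\mu)$ has an eigenvalue $g$ with $|g|\ge1$. Since $K$ is invertible, $g\ne1$. The number $\xi=(1+g)/(1-g)$ has $\operatorname{Re}\xi\le0$, and $\det(M_k-\xi K)=0$ by (9). With (22), this gives

$$|t_+-\xi|\,|t_--\xi|=\frac{|\alpha\mu|^2}{r_+r_-}\lesssim\frac{a|m_+|^2}{\sigma^2r_+}.\tag{24}$$

By (23), $|t_--\xi|\gtrsim|t_-|+|\xi|$. There are two cases.

—If $|\xi|\ge|t_+|/2$, the left side of (24) is $\gtrsim|t_+|\operatorname{Re}t_+\gtrsim a|m_+|^2/(\theta^2\sigma^2r_+)$.

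—If $|\xi|\le|t_+|/2$, it is $\gtrsim|t_+t_-|\gtrsim|m_+|^2/(ar_+)$.

Both contradict (24) when $\theta$ is small. ∎

## 5. NUMERICAL EXAMPLES

### 5.1. Fixed Number of Sweeps

The analogue of Theorem 1(a) is false for the Jacobi method. With $\varepsilon=1$, $k$ Jacobi sweeps give the amplification factor $1+\mu+\dots+\mu^k$. For $\mu=i\eta$ and $k\equiv1\pmod4$, its modulus is $(1+\eta^{k+1})/\sqrt{1+\eta^2}$. This exceeds $1$ for $\eta$ just below $1$, where the Jacobi method converges.

### 5.2. Variable Number of Sweeps

Condition (13) fails for every $\omega\ge1$. For an explicit example take $\varepsilon=\omega=1$ and $B=\begin{pmatrix}0&\eta\\-\eta&0\end{pmatrix}$ with $\eta^2=0.9$. Then

$$G_1=\begin{pmatrix}1&\eta\\-\eta&0.1\end{pmatrix},\qquad G_2=\begin{pmatrix}0.1&0.1\eta\\-0.1\eta&0.91\end{pmatrix}.$$

The Gauss–Seidel method converges, and every fixed sweep count is stable. Yet $G_1^3G_2$ has trace $-1.10869$ and determinant $0.1$, hence an eigenvalue near $-1.0096$. The repeated pattern $1,1,1,2$ diverges.

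For an imaginary spectrum the optimal factor is $\omega_{\rm opt}=2/(1+\sqrt{1+b^2})$ [9, 12], that is, $\sigma^2=1+b^2$. Condition (13) then reduces to $\sigma\le\sigma_*$, where $\sigma_*\approx3.84$ is the root greater than $3$ of

$$(\sigma+1)^5(\sigma-3)^2=128\sigma^2.$$

The corresponding value of $b$ is about $3.71$. Table I gives the largest factor $\omega_s$ satisfying (13). As $b\to\infty$, $\omega_s\sim\sqrt3/b$, whereas $\omega_{\rm opt}\sim\omega_{\max}\sim2/b$.

**TABLE I.** Relaxation Factors for the Inviscid Problem (Rounded)

| $b$ | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| $\omega_{\max}$ | 1.333 | 1.000 | 0.667 | 0.333 | 0.182 |
| $\omega_{\rm opt}$ | 0.944 | 0.828 | 0.618 | 0.328 | 0.181 |
| $\omega_s$ | 0.969 | 0.885 | 0.659 | 0.321 | 0.168 |

### 5.3. Vorticity Equation

For a constant velocity in a rectangle, put $R_i=b_0u_i/a_0$. The Jacobi eigenvalues are [9, Eq. (28)]

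$$\mu=\frac a2\Big[\sqrt{1-R_1^2}\,\cos\frac{j\pi}l+\sqrt{1-R_2^2}\,\cos\frac{j'\pi}m\Big].$$

—If both $|R_i|<1$, then $B$ is diagonally similar to a symmetric matrix, and the classical argument applies.

—If both $|R_i|>1$, Theorem 1 applies.

—In the mixed case $|\operatorname{Re}\mu|\le a/2$, and both parts of Theorem 3 apply with $b=(2/\sqrt3)\max|\operatorname{Im}\mu|$.

For a variable velocity with components bounded by $u_{\max}$, evaluate the velocity at the midpoints of the grid edges, so that the convective matrix is skew-symmetric. An edge $ij$ contributes to $w^*Bw$ a point of

$$(|w_i|^2+|w_j|^2)\,E(\varepsilon a_0,\varepsilon b_0u_{\max}).$$

Each grid point has at most four edges. The numerical range of $B$ therefore lies in $E(a,b)$, with $b=4\varepsilon b_0u_{\max}$.

**COROLLARY.** *For this discretization, suppose that $\varepsilon<1$ and $\omega\le c_0/(1+b)$, or that $\varepsilon=1$ and $\omega<2/(1+b)$. Then, for every $k$, $\sup_n\|G_k^n\|_2$ is bounded by a constant depending only on $\varepsilon,b,\omega,k$, and not otherwise on the grid or the velocity field.*

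*Proof.* The powers of $G_k(\mu)$ are uniformly bounded near any point of $E(a,b)$ where $\rho<1$. Since $\rho\le1$ throughout $E(a,b)$, the same holds within $E(a,b)$ near any point where the two eigenvalues are distinct.

For $\varepsilon<1$, Theorem 3(a) shows that these two cases cover all points. For $\varepsilon=1$ and $\mu\ne0$, the proof of Theorem 1 gives $p(\pm1)>0$, so eigenvalues of modulus $1$ are nonreal and distinct. As $\mu\to0$, the matrix $(G_k(\mu)-I)/\mu$ tends to one with distinct eigenvalues $\pm(1-q^k)$, so $G_k(\mu)$ is uniformly diagonalizable near $0$ as well.

By compactness, the entries of $G_k(\mu)^n$ are bounded on $E(a,b)$, uniformly in $n$. Crouzeix and Palencia [4] proved that, for any polynomial $f$, $\|f(B)\|_2$ is at most $1+\sqrt2$ times the maximum of $|f|$ on the numerical range of $B$. Applying this to the four terms of (4) completes the proof. ∎

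## 6. CONCLUSION

For an imaginary Jacobi spectrum, the convergence limit of red–black SOR is also the stability limit of the truncated implicit scheme, taken over all fixed sweep counts. In the inviscid skew-symmetric case, a variable count requires the stronger condition (13), which is decided by steps of one, two and three sweeps.

For a spectrum filling $E(a,b)$ we have found the right order of the admissible factor, uniformly in the Reynolds number and the time step, but not the best constant. We conjecture that $\omega<2/(1+b)$ suffices there for every fixed $k$. Our proofs use the red–black structure and not merely relation (2), so other consistent orderings require a separate study.
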